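# Tight Bounds on the Average Sensitivity of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering is often run on graphs from which some edges are missing. Its average sensitivity is the expected change in its output when each edge is deleted with probability $p$. Peng and Yoshida (KDD 2020) bounded this quantity by $O(\lambda_2\Delta n/\lambda_3^2+1)$ under several assumptions, where $\lambda_i$ is the $i$-th smallest Laplacian eigenvalue and $\Delta$ is the maximum degree. We show that the true worst-case order, capped at $n$, is
$$\frac{\lambda_2 n}{\lambda_3}\left(1+\min\left\{\Big(\frac{\Delta}{\lambda_3}\Big)^{1/2},\Big(\frac{\lambda_2 n}{\lambda_3^2}\Big)^{1/3}\right\}\right).$$
The upper bound holds for all $p\le 1/2$, with an additive term $n^2p^{\lambda_3/4}$ in place of the assumptions. The lower bound matches it in all four parameters when $\lambda_3\ge 8\log_2 n$, $\lambda_2n\ge\lambda_3$ and $p\ge 1/(\lambda_2n)$. We also obtain a tight bound for the normalized Laplacian, and a bound for $k$-way clustering that is linear in the eigenvalue ratio.

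## 1 Introduction

Spectral clustering partitions a graph by rounding the first few eigenvectors of its Laplacian, and it is a standard tool in data analysis [17]. The graph it receives is seldom complete, since links go unobserved or are withheld. A user therefore needs to know how many vertices would change cluster if some edges were lost.

Peng and Yoshida [13] studied this question through *average sensitivity* [16], deleting each edge independently with probability $p$. Their main theorem concerns the algorithm that returns the best sweep cut of the second eigenvector. It bounds the average sensitivity by
$$O\left(\frac{\lambda_2}{\lambda_3^2}\,\Delta n+1\right).$$
It assumes that $\lambda_3\ge\max\{24p\Delta,48\log n\}$, that $\lambda_2/\lambda_3^2$ is bounded, and that the deletions are unlikely to disconnect a component. Three questions remain.

- What is the right dependence on $\lambda_2$, $\lambda_3$ and $\Delta$?
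- Which of the assumptions are needed?
- The experiments in [13] show almost linear growth in $p$. Can a worst-case bound have a factor of $p$?

### 1.1 Our contributions

We answer these questions for the same algorithms. Define
$$\kappa=\kappa(G)=1+\min\left\{(\Delta/\lambda_3)^{1/2},\ (\lambda_2n/\lambda_3^2)^{1/3}\right\}.$$
Let $\nu_i$ be the $i$-th smallest eigenvalue of the normalized Laplacian, and let $\alpha$ be the approximation ratio of the $k$-means routine. The table gives the main terms up to constants.

| Algorithm | Bound in [13] | This paper | Lower bound |
|---|---|---|---|
| Unnormalized sweep | $\dfrac{\Delta}{\lambda_3}\cdot\dfrac{\lambda_2n}{\lambda_3}$ | $\kappa\cdot\dfrac{\lambda_2n}{\lambda_3}$ | matching |
| Normalized sweep | $\dfrac{\nu_2}{\nu_3^2}\operatorname{vol}(G)$ | $\dfrac{\nu_2}{\nu_3^{3/2}}\operatorname{vol}(G)$ | matching |
| $k$-means rounding | $\dfrac{\alpha k^5\sqrt{\nu_k}}{\nu_{k+1}}\operatorname{vol}(G)$ | $\dfrac{\alpha k\nu_k}{\nu_{k+1}}\operatorname{vol}(G)$ | matching for $k=2$ and some constant $\alpha$ |

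The first row is our main result (Theorems 4.1 and 7.1). It improves on [13] by a factor $\Omega(\sqrt{\Delta/\lambda_3})$, and it stops depending on $\Delta$ once $\Delta$ is large. For example, if $\Delta=\Theta(n)$, $\lambda_3=\Theta(\sqrt n)$ and $\lambda_2=\Theta(1)$, then the earlier bound is the trivial $O(n)$, while the true worst case is $\Theta(\sqrt n)$. In the last row, the factor $k$ disappears when the output clusters have comparable volumes.

All three upper bounds hold for every $p\le1/2$, with an explicit failure term and no reliability assumption. The lower bound in the first row persists down to $p=1/(\lambda_2n)$, so no factor of $p$ can be gained.

> Once $\lambda_3$ is logarithmic, the worst-case effect of random deletions on the sweep cut is $\Theta(\min\{n,\kappa\lambda_2n/\lambda_3\})$ vertices, over a wide range of deletion rates.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation and tools. Sections 4, 5 and 6 prove the three upper bounds. Section 7 proves the lower bounds, and Section 8 concludes. The appendices contain the deferred proofs.

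## 2 Related Work

Varma and Yoshida [16] introduced average sensitivity. The closest work to ours is [13], whose bounds are, to our knowledge, the best stated so far for these algorithms. Huang et al. [8] analyzed a different kind of noise, which perturbs the data points that define the graph.

Kwok et al. [9] proved the improved Cheeger inequality and a stability theorem for sparse cuts, and [13] combines the two. The exponent $3/2$ in our upper bounds is implicit in their work: it results from running the proof of their stability theorem on the sweep cut itself. In the example above, that route gives $O(n^{3/4})$. Our main additions are the degree-free branch of $\kappa$, the removal of the assumptions, and the lower bounds. Lemma 4.4 starts from their step-function approximation.

He, Drineas and Khanna [6] showed that uniform edge sampling approximately preserves the spectral embedding of a well-clustered graph. They apply a matrix Chernoff bound on the span of the top $n-k$ eigenvectors, as we do in Lemma 4.2. Their guarantee involves the condition number $\lambda_n/\lambda_{k+1}$ and concerns subspaces, whereas we bound the change in the output partition.

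For $k$ clusters, Peng, Sun and Zanetti [14] and Macgregor and Sun [10] bound the $k$-means cost of the spectral embedding through the $k$-way expansion $\rho_G(k)\ge\nu_k/2$. The bound in [10] is $k\rho_G(k)/\nu_{k+1}$. Converting $\rho_G(k)$ to an eigenvalue costs a square root, so we use a purely spectral estimate. Estimates of that type, with constants depending on $k$, go back to Davies [3]. Comparing partitions through projections follows Bach and Jordan [2] and Meilă [11].

Guattery and Miller [5] constructed graphs on which spectral cuts are poor. On our hard instances the sweep finds the unique optimal cut, and it is this cut that is unstable.

## 3 Preliminaries

Graphs are simple and unweighted. A graph $G=(V,E)$ has $n$ vertices, maximum degree $\Delta$ and minimum degree $\tau$. For $S\subseteq V$, let $\overline S=V\setminus S$, let $\partial S$ be the set of edges leaving $S$, and let $\operatorname{vol}(S)$ be the sum of the degrees in $S$.

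We treat both Laplacians at once through vertex weights $\mu$. In the *unnormalized case* $\mu_v=1$. In the *normalized case* $\mu_v=\deg(v)$, and $G$ has no isolated vertex. Put $\mu(S)=\sum_{v\in S}\mu_v$ and $\mu_{\min}=\min_v\mu_v$.

### 3.1 Average Sensitivity

A $k$-partition has $k$ nonempty parts, where $2\le k<n$. The distance between two of them is
$$d_\mu(\mathcal S,\mathcal T)=\min_\sigma\sum_{i=1}^k\mu(S_i\triangle T_{\sigma(i)})\le 2\mu(V),$$
with $\sigma$ ranging over permutations. We write $F\sim_pE$ if $F$ contains each edge independently with probability $p$. As in [13], the *$p$-average sensitivity* of an algorithm $\mathcal A$ on $G$ is
$$\mathbf E_{F\sim_pE}\big[d_\mu(\mathcal A(G),\mathcal A(G-F))\big].$$
It is measured in size in the unnormalized case, and in the volume of $G$ in the normalized case.

### 3.2 Spectral Graph Theory

Functions on $V$ carry the inner product $\sum_v\mu_vf(v)g(v)$ and its norm $\|\cdot\|$. The *energy* of $g$ is $\mathcal E(g)=\sum_{uv\in E}|g(u)-g(v)|^2$.

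Let $L_G$ be the Laplacian and $M=\operatorname{diag}(\mu)$. The operator $M^{-1}L_G$ has eigenvalues $0=\theta_1\le\dots\le\theta_n$ and orthonormal eigenvectors $f_1,\dots,f_n$, with $f_1$ constant. Thus $\theta_i=\lambda_i$ in the unnormalized case and $\theta_i=\nu_i$ in the normalized case. We assume $\theta_{k+1}>0$, and put
$$W=\operatorname{span}(f_1,\dots,f_k),\qquad \eta=(\theta_1+\dots+\theta_k)/\theta_{k+1}.$$
Let $P$ be the orthogonal projection onto $W$. Expanding in the eigenbasis gives, also for vector-valued $g$,
$$\|g-Pg\|^2\le\mathcal E(g)/\theta_{k+1}.\tag{1}$$
If $g_1,g_2,g_3$ are nonzero and disjointly supported, each edge meets at most two supports. The Courant–Fischer theorem then gives
$$\theta_3\le2\max_i\mathcal E(g_i)/\|g_i\|^2.\tag{2}$$

**Algorithms.** Let $\phi(S)=|\partial S|/\min\{\mu(S),\mu(\overline S)\}$. The *sweep* sorts the vertices by $f_2$ and returns $\{S,\overline S\}$ for a proper nonempty prefix $S$ minimizing $\phi$. It is called $\mathcal{USC}_2$ in the unnormalized case and $\mathcal{NSC}_2$ in the normalized case.

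The algorithm $\mathcal{NSC}_{k\text{-means}}$ maps $v$ to $x_v=(f_1(v),\dots,f_k(v))$ in the normalized case. It returns a $k$-partition that is within a factor $\alpha$ of minimizing
$$\operatorname{err}_G(\mathcal S)=\sum_{i}\min_{z\in\mathbb R^k}\sum_{v\in S_i}\mu_v|x_v-z|^2 .$$
This is the degree-weighted objective of [14], on which [13] relies. We use the notation $\operatorname{err}_G$ in both cases.

Our results hold for every choice of eigenbasis and every way of breaking ties. If $G-F$ has an isolated vertex, the normalized algorithms may return any partition.

**Theorem 3.1** (Kwok et al. [9]). *The output $\{S,\overline S\}$ of $\mathcal{NSC}_2$ satisfies $\phi(S)=O(\nu_2/\sqrt{\nu_3})$.*

### 3.3 Partitions as Subspaces

For $k$-dimensional spaces $X,Y$ of functions, with orthogonal projections $P_X,P_Y$, define
$$\delta_\mu(X,Y)=\tfrac12\operatorname{tr}\big((P_X-P_Y)^2\big)=\sum_{i=1}^k\operatorname{dist}(g_i,Y)^2,$$
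where $g_1,\dots,g_k$ is any orthonormal basis of $X$. The first expression shows that $\sqrt{\delta_\mu}$ is a metric. Let $X_{\mathcal S}$ be the space of functions constant on each part of $\mathcal S$. The second expression gives $\operatorname{err}_G(\mathcal S)=\delta_\mu(W,X_{\mathcal S})$.

The next lemma is proved in Appendix A.

**Lemma 3.2.**

*(a) If $\mu/20\le\mu'\le\mu$, then $\delta_\mu\le20\,\delta_{\mu'}$.*

*(b) Any two $k$-partitions satisfy $d_\mu(\mathcal S,\mathcal T)\le8\,\delta_\mu(X_{\mathcal S},X_{\mathcal T})\max_i\mu(S_i)$.*

*(c) For $k=2$, we have $\operatorname{err}_G(\{S,\overline S\})\le2\phi(S)/\theta_3$.*

### 3.4 Tools from Matrix Analysis

Appendix A also derives the following form of the matrix Chernoff bound from [15].

**Lemma 3.3.** *Let $Y_e$ be positive semidefinite $N\times N$ matrices of rank at most one and norm at most $R$, with $\sum_eY_e=I$. Delete each independently with probability $p\le1/2$. Then the remaining sum is at least $I/20$, except with probability at most $Np^{1/(2R)}$.*

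**Theorem 3.4** (Discrete Hardy inequality; see [12]). *For positive $m_j,c_j$ and real numbers $0=z_0,z_1,\dots,z_N$,*
$$\sum_{j=1}^Nm_jz_j^2\le4\max_j\Big[\Big(\sum_{i\le j}c_i^{-1}\Big)\Big(\sum_{i\ge j}m_i\Big)\Big]\sum_{j=1}^Nc_j(z_j-z_{j-1})^2 .$$

## 4 Spectral Clustering with Unnormalized Laplacian

This section proves our main upper bound.

**Theorem 4.1.** *For every graph with $\lambda_3>0$ and every $p\le1/2$, the $p$-average sensitivity of $\mathcal{USC}_2$ is*
$$O\left(\kappa\cdot\frac{\lambda_2n}{\lambda_3}+n^2p^{\lambda_3/4}\right).$$

Section 4.1 compares the statement with [13]. Section 4.2 controls the effect of the deletions on the eigenspace, and Section 4.3 controls the rounding.

### 4.1 Comparison of Assumptions

The second term is at most $1$ as soon as $\lambda_3\ge8\log n/\log(1/p)$. The assumptions of [13] imply this condition, because they force $\lambda_3\ge48\log n$ and $p\le1/12$. Since $\lambda_3\le2\Delta$, we also have $\kappa=O(\sqrt{\Delta/\lambda_3})=O(\Delta/\lambda_3)$. Hence Theorem 4.1 implies the main theorem of [13].

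It also covers constant $p$ when $\lambda_3\ll\Delta$. When $p$ is polynomially small, a large enough constant $\lambda_3$ suffices, so bounded-degree graphs are covered too.

### 4.2 Average Sensitivity of the Eigenspace

The two lemmas here hold in both cases and for every $k$. Primes refer to $H=G-F$. Call $F$ *good* if $\mu/20\le\mu'\le\mu$ and $\theta'_{k+1}\ge\theta_{k+1}/20$.

**Lemma 4.2.** *For $p\le1/2$, the set $F\sim_pE$ is good except with probability at most $2np^{\mu_{\min}\theta_{k+1}/4}$.*

*Proof.* For $g\in W^\perp$ and an edge $uv$,
$$(g(u)-g(v))^2\le\frac{2\|g\|^2}{\mu_{\min}}\le\frac{2}{\mu_{\min}\theta_{k+1}}\,\mathcal E(g).$$
Give $W^\perp$ the inner product defined by $\mathcal E$. The forms on the left then have rank at most one and sum to the identity. By Lemma 3.3, $\mathcal E'\ge\mathcal E/20$ on $W^\perp$, except with probability $np^{\mu_{\min}\theta_{k+1}/4}$.

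In the normalized case, also apply Lemma 3.3 with $N=1$ and $R=1/\deg(v)$ to the edges at each vertex $v$. Since $\nu_{k+1}\le2$, we get $\Pr[\mu'_v<\mu_v/20]\le p^{\tau/2}\le p^{\tau\nu_{k+1}/4}$.

If none of these failures occurs, then $\mathcal E'(g)\ge(\theta_{k+1}/20)\|g\|_{\mu'}^2$ on a space of dimension $n-k$. The Courant–Fischer theorem completes the proof. ∎

**Lemma 4.3.** *If $F$ is good, then $\theta_i'\le20\theta_i$ for all $i$, and any $k$-partitions $\mathcal S,\mathcal T$ satisfy*
$$d_\mu(\mathcal S,\mathcal T)=O\big(\operatorname{err}_G(\mathcal S)+\eta+\operatorname{err}_H(\mathcal T)\big)\cdot\max_i\mu(S_i).$$

*Proof.* The first claim follows from $\mathcal E'\le\mathcal E$ and $\mu'\ge\mu/20$. Applying (1) in $H$ gives
$$\delta_\mu(W,W')\le20\sum_{i\le k}\operatorname{dist}_{\mu'}(f_i,W')^2\le20\sum_{i\le k}\frac{\mathcal E'(f_i)}{\theta'_{k+1}}\le400\eta .$$
By the triangle inequality for $\sqrt{\delta_\mu}$ and Lemma 3.2(a),
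$$\delta_\mu(X_{\mathcal S},X_{\mathcal T})\le3\big(\operatorname{err}_G(\mathcal S)+400\eta+20\operatorname{err}_H(\mathcal T)\big).$$
Now apply Lemma 3.2(b). ∎

### 4.3 Average Sensitivity of $\mathcal{USC}_2$

The next lemma sharpens the improved Cheeger inequality for simple graphs. Few vertices lie near a random threshold, and a small set spans few edges however large its degrees are.

**Lemma 4.4.** *If $\varepsilon:=\lambda_2/\lambda_3\le1/256$, then the output $\{S,\overline S\}$ of $\mathcal{USC}_2$ satisfies $\phi(S)=O(\kappa\lambda_2)$.*

*Proof.* Take $f=\pm f_2$ with $|\{f>0\}|\le n/2$. The sweep examines every nontrivial bipartition given by a threshold of $f$, so it suffices to find one such bipartition with $\phi=O(\kappa\lambda_2)$.

The positive and negative parts $f_\pm$ are nonzero, and $\mathcal E(f_\pm)\le\lambda_2\|f_\pm\|^2$. To see this for $f_+$, sum $(f_+(u)-f_+(v))^2\le(f_+(u)-f_+(v))(f(u)-f(v))$ over the edges. The case of $f_-$ is symmetric.

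*Approximation by an indicator.* For $a>0$, define
$$g_1=\max\{0,\min\{f,a-f\}\},\qquad g_2=\max\{0,f-a\}.$$
By continuity, some $a>0$ gives $\|g_1\|=\|g_2\|$. Both functions are $1$-Lipschitz functions of $f_+$, so their energies are at most $\lambda_2\|f_+\|^2$. Their common squared norm is at most $2\varepsilon\|f_+\|^2$: if it is nonzero, apply (2) to $f_-,g_1,g_2$ and use $\lambda_2<\lambda_3/2$.

Put $g=f_+/a$, $U=\{g>1/2\}$ and $s=|U|\le n/2$. Since $|f_+-a\mathbf 1_U|=g_1+g_2$, we have $\|g-\mathbf 1_U\|^2\le4\varepsilon\|g\|^2\le\|g\|^2/64$. Hence $0<\|g\|^2\le2s$, and
$$\|g-\mathbf 1_U\|^2\le8\varepsilon s,\qquad\mathcal E(g)\le2\lambda_2s .$$
In particular, $Y=\{|g-\mathbf 1_U|\ge1/4\}$ has size at most $128\varepsilon s\le s/2$.

*Choice of a threshold.* Let $t$ be uniform in $[1/3,2/3]$ and let $S_t=\{g>t\}$. This set agrees with $U$ outside $Y$, so $S_t$ and its complement each have at least $s/2$ vertices.

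Put $\xi=1/(12\kappa)$ and $R_t=\{|g-t|\le\xi\}$. Then $R_t\subseteq Y$, and
$$\mathbf E|R_t|\le6\xi|Y|=O(\varepsilon s/\kappa).$$
Call an edge $uv$ *long* if $|g(u)-g(v)|>\xi$. A long edge is cut with probability at most $3|g(u)-g(v)|\le3(g(u)-g(v))^2/\xi$. The expected number of long cut edges is therefore at most $3\mathcal E(g)/\xi=O(\kappa\lambda_2s)$.

By Markov's inequality, some $t$ makes both quantities at most three times their expectations. Every other cut edge has both ends in $R_t$, and there are at most $\min\{\Delta|R_t|,|R_t|^2\}$ such edges. Thus
$$\phi(S_t)=O\left(\kappa\lambda_2+\lambda_2\min\left\{\frac{\Delta/\lambda_3}{\kappa},\frac{\lambda_2n/\lambda_3^2}{\kappa^2}\right\}\right).$$
By the definition of $\kappa$, one of the two terms in the minimum is at most $\kappa$. ∎

*Proof of Theorem 4.1.* Every graph with $\lambda_3>0$ satisfies
$$\operatorname{err}_G(\mathcal{USC}_2(G))=O(\kappa\lambda_2/\lambda_3).\tag{3}$$
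For $\lambda_2/\lambda_3\le1/256$, this follows from Lemmas 4.4 and 3.2(c). Otherwise it holds because $\operatorname{err}_G\le2$.

If $F$ is good, then $\lambda_2'\le\lambda_2$, $\lambda_3'\ge\lambda_3/20$ and $\Delta'\le\Delta$. So the right side of (3) for $H$ is at most a constant times that for $G$. Lemma 4.3 then bounds the distance between the outputs by $O(\kappa\lambda_2n/\lambda_3)$. By Lemma 4.2, the remaining sets $F$ contribute at most $4n^2p^{\lambda_3/4}$ to the expectation. ∎

## 5 Spectral Clustering with Normalized Laplacian

The same argument applies to $\mathcal{NSC}_2$.

**Theorem 5.1.** *If $\nu_3>0$ and $p\le1/2$, then the $p$-average sensitivity of $\mathcal{NSC}_2$ with respect to volume is*
$$O\left(\frac{\nu_2}{\nu_3^{3/2}}+np^{\tau\nu_3/4}\right)\operatorname{vol}(G).$$

The second term contributes $O(1)$ once $\tau\nu_3\ge12\log n/\log(1/p)$. In comparison, [13] requires $\tau\nu_3=\Omega(\log n)$, $p=O(\Delta^{-1}\log n)$, and a reliability condition.

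*Proof.* Theorem 3.1 and Lemma 3.2(c) give $\operatorname{err}_G(\mathcal{NSC}_2(G))=O(\nu_2/\nu_3^{3/2})$. For good $F$, the same bound holds for $H$, since $\nu_2'\le20\nu_2$ and $\nu_3'\ge\nu_3/20$. Also $\eta=\nu_2/\nu_3=O(\nu_2/\nu_3^{3/2})$. Apply Lemma 4.3 to good sets $F$, and bound the probability of the others by Lemma 4.2. ∎

## 6 Spectral Clustering with $k$ Clusters

For $k$-means rounding, the sensitivity is linear in the eigenvalue ratio.

**Theorem 6.1.** *Let $\nu_{k+1}>0$ and $p\le1/2$. Let $v_{\max}$ be the largest volume of a cluster that $\mathcal{NSC}_{k\text{-means}}$ returns on $G$. Its $p$-average sensitivity with respect to volume is*
$$O\left(\alpha\,\frac{\nu_1+\dots+\nu_k}{\nu_{k+1}}\,v_{\max}+np^{\tau\nu_{k+1}/4}\operatorname{vol}(G)\right).$$

When $v_{\max}=O(\operatorname{vol}(G)/k)$, the first term is $O(\alpha\nu_k/\nu_{k+1})\operatorname{vol}(G)$. The assumption $\nu_{k+1}/\rho_G(k)=\Omega(k^3)$ of [13] is not needed. We use the following estimate, proved in Appendix B.

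**Lemma 6.2.** *Some $k$-partition $\mathcal S$ satisfies $\operatorname{err}_G(\mathcal S)\le30\eta$.*

*Proof of Theorem 6.1.* By Lemma 6.2, the output on $G$ has $\operatorname{err}_G\le30\alpha\eta$. For good $F$ we have $\eta'\le400\eta$, so the output on $H$ has $\operatorname{err}_H=O(\alpha\eta)$. Lemmas 4.3 and 4.2 complete the proof. ∎

## 7 Lower Bounds

We now show that Theorems 4.1 and 5.1 are tight. Fix any rule for breaking ties. All implied constants in the two theorems are absolute.

**Theorem 7.1.** *Let $N\ge3$, $\ln N\le a_3\le D\le N$ and $a_3/N\le a_2\le a_3$. Put*
$$\kappa_0=1+\min\{(D/a_3)^{1/2},(a_2N/a_3^2)^{1/3}\}.$$
*For every $p\in[1/(a_2N),1]$, there is a graph with $n=\Theta(N)$, $\Delta=O(D)$, $\lambda_2=\Theta(a_2)$ and $\lambda_3=\Theta(a_3)$ on which $\mathcal{USC}_2$ has $p$-average sensitivity*
$$\Omega\big(\min\{N,\ \kappa_0\,a_2N/a_3\}\big).$$

**Theorem 7.2.** *Let $0<a_3\le1$, $0<a_2\le a_3^{3/2}$ and $0<p\le1$. There are arbitrarily large graphs with $\nu_2=\Theta(a_2)$, $\nu_3=\Theta(a_3)$ and $\tau\nu_3/\log n\to\infty$ on which $\mathcal{NSC}_2$ has $p$-average sensitivity $\Omega(a_2/a_3^{3/2})\operatorname{vol}(G)$.*

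We build a graph with two equally good cuts that are far apart. Removing one edge from either cut forces the sweep to return that cut. Random deletions then hide which edge was removed.

### 7.1 Construction

Take powers of two $b\ge2^{10}$, $\ell\ge1$ and $w\ge2$, and an integer $r\ge10$. Put $d=b\ell^2$. The graph $G_0$ is a chain of *layers*
$$A_r,\dots,A_1,A_0,\ Q_1,\dots,Q_\ell,\ B_0,B_1,\dots,B_r,$$
with $|A_i|=|B_i|=2^ih$ and $|Q_j|=w$. We require $b\ge\ln n$.

Consecutive layers are joined by a biregular bipartite graph, called a *link*. The links $A_iA_{i+1}$ and $B_iB_{i+1}$ have $2^ibh$ edges. Each of the $\ell+1$ middle links has $s$ edges. There are two variants, which fix $h$, $s$ and a set $A$.

| Variant | Condition | $h$ | $s$ | $A$ | $c:=\lvert\partial A\rvert$ |
|---|---|---|---|---|---|
| wide | $w\ge64d$ | $w\ell^2$ | $2bh$ | $A_1\cup\dots\cup A_r$ | $bh$ |
| narrow | $\ell=1$, $w\le b/4$ | $64b$ | $wh$ | $A_0\cup\dots\cup A_r$ | $wh$ |

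The set $B$ is the mirror image of $A$. Each link exists as a simple graph, because its edge count is divisible by both layer sizes and is at most their product.

In the narrow variant, $Q_1$ is a clique. Apart from this clique, all layers are called *ordinary*. The size of an ordinary layer is a power of two that is at least $64d$, and its vertices have a common number of link edges, at most $4d$.

Inside each ordinary layer we place a $j$-regular graph that brings the total degree to $32d$ and has second Laplacian eigenvalue at least $j/2\ge14d$. As in [1], a Cayley graph over $\mathbb F_2^m$ with $j$ distinct random nonzero generators works. Indeed, a nontrivial character has negative mean on the nonzero elements. By Hoeffding's inequality for sampling without replacement [7], its sum over the generators exceeds $j/2$ with probability at most $e^{-j/8}<1/n$.

Both variants have maximum degree $O(d)$, and the wide one is $32d$-regular. Both satisfy
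$$b\le c\le bh,\qquad 2b\ell^2w\le s\le2bh,\qquad \ell w\le h,\qquad c=\Theta(s)=\Theta(b\ell^2w),$$
$$2^{11}h\le n=\Theta(2^rh),\qquad |A|=|B|>n/3,\qquad |V\setminus(A\cup B)|\ge\ell^2w .$$

### 7.2 Eigenvalues and Outputs

**Lemma 7.3.** *The graph $G_0$ has $b/16\le\lambda_3\le6b$, $\lambda_2=\Theta(b\ell w/n)$ and $\lambda_2\le b/100$. It has a second eigenvector $f$ that is constant on layers, antisymmetric, and nondecreasing along the chain from $-1$ to $1$. The increment $\gamma$ of $f$ across $\partial A$ satisfies $\gamma\ge\lambda_2/b$.*

*Proof.* The space $X$ of functions constant on layers is invariant under the Laplacian. On $X^\perp$ we have $\mathcal E(g)\ge14d\|g\|^2$. For ordinary layers this comes from their internal edges. For the clique it comes from the complete link $A_0Q_1$, which contributes at least $h\sum_{v\in Q_1}g(v)^2$.

Now let $g\in X$ vanish on $A_r$ and $B_r$. Apply Theorem 3.4 to the chains $A_r,\dots,Q_\ell$ and $B_r,\dots,B_0$, taking layer sizes as $m_j$ and link sizes as $c_j$.

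- At $A_i$ or $B_i$, the product in that theorem is at most $\frac{2}{2^ibh}\cdot2^{i+1}h=4/b$.
- At $Q_j$, it is at most $(\frac2{bh}+\frac\ell s)\ell w\le5\ell^2w/s\le4/b$.

So $\mathcal E(g)\ge(b/16)\|g\|^2$. Together with the bound on $X^\perp$, this gives $\lambda_3\ge b/16$. Applying (2) to the indicators of $A_0,A_1,B_0$ gives $\lambda_3\le6b$.

Consider the function that is $-1$ on all $A_i$, is $1$ on all $B_i$, and is linear along the middle layers. It has mean zero, squared norm at least $n/2$, and energy $4s/(\ell+1)$. Hence $\lambda_2\le8s/(\ell n)\le b/100$. So $\lambda_2$ is simple, and its eigenvector $f$ lies in $X$.

Replacing the increments of $f$ along the chain by their absolute values preserves the energy and does not decrease the variance. Since $\lambda_2$ is simple, $f$ is therefore monotone. Reflecting the chain preserves norm and energy on $X$, so $f$ is symmetric or antisymmetric, and monotonicity excludes the former. Scale $f$ to run from $-1$ to $1$.

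The reciprocals of the link sizes sum to at most $4/(bh)+(\ell+1)/s\le10\ell/s$. By Cauchy–Schwarz, $\mathcal E(f)\ge4s/(10\ell)$. Since $\|f\|^2\le n$, we obtain $\lambda_2=\Theta(s/(\ell n))=\Theta(b\ell w/n)$.

Finally, $f\le0$ on $A$. Summing the eigenvalue equation over $A$ gives $c\gamma=\lambda_2\sum_{v\in A}|f(v)|\ge\lambda_2h$, and $c\le bh$. ∎

**Lemma 7.4.** *Let $e\in\partial A$ and $G=G_0-e$. Then $\lambda_i(G_0)/2\le\lambda_i(G)\le\lambda_i(G_0)$ for all $i$, and $\mathcal{USC}_2(G)=\{A,\overline A\}$. In the wide variant, $\mathcal{NSC}_2(G)=\{A,\overline A\}$ as well. The same statements hold with $B$ in place of $A$.*

*Proof.* Let $e=uv$ and $\lambda=\lambda_2(G_0)$. Write any function as $g=\beta_0+\beta f+z$, with $z$ orthogonal to $\mathbf 1$ and $f$ in the unweighted inner product. With energies taken in $G_0$,
$$(g(u)-g(v))^2\le2\beta^2\gamma^2+4\|z\|^2\le\frac2c\,\mathcal E(\beta f)+\frac{64}b\,\mathcal E(z)\le\frac12\,\mathcal E(g).$$
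This proves the claim on eigenvalues.

Scaling $\mu$ does not affect the sweep. We may therefore take $\mu\equiv1$ for $\mathcal{USC}_2$ and $\mu=\deg_G/(32d)$ for $\mathcal{NSC}_2$. In either case $\mu=1$ outside $\{u,v\}$, and $1-1/(32d)\le\mu\le1$. From now on, $\theta_3$, $P$ and $\phi$ refer to $G$ with these weights. In particular $\theta_3\ge b/32$.

*The sweep examines $A$.* The vector $M^{-1}L_Gf-\lambda f$ vanishes outside $\{u,v\}$. At $u$ its absolute value is at most $(\gamma+\lambda(1-\mu_u))/\mu_u\le2\gamma/\mu_u$, and likewise at $v$. Its norm is thus at most $4\gamma$, and
$$\|f-Pf\|\le\frac{4\gamma}{\theta_3-\lambda}\le\frac{200\gamma}{b}.$$
It follows that $|f-Pf|<0.3\gamma$ at every vertex. So all values of $Pf$ on $A$ lie strictly below all its values on $\overline A$. As $Pf$ is an affine function of the second eigenvector of $G$, the sweep examines $\{A,\overline A\}$.

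*This bipartition is the unique minimizer of $\phi$.* Since $c<32d|A|$,
$$\phi(A)=\frac{c-1}{\mu(A)}<\frac c{|A|}=\phi(B)<\frac{3c}n\le b .$$
Let $\phi^*$ be the minimum of $\phi$. The quantity $|\partial S|-\phi^*\min\{\mu(S),\mu(\overline S)\}$ is nonnegative for all $S\subseteq V$ and vanishes at minimizers.

Suppose a minimizer splits an ordinary layer. Move the smaller piece, of $j\ge1$ vertices, to the other side. This removes at least $7dj$ cut edges, creates at most $4dj$, and changes the weight of each side by at most $j$. The quantity drops by at least $(3d-b)j>0$, a contradiction. So minimizers split no ordinary layer.

In the wide variant, any bipartition into unions of layers, other than those given by $A$ and $B$, cuts at least $2c-1$ edges. Its ratio is at least $3c/n$, so it is not a minimizer.

In the narrow variant, a link between ordinary layers has at least $4c$ edges, so a minimizer keeps each of $A$ and $B$ whole. If they are on the same side, the other side lies in $Q_1$ and has ratio at least $2h-1>b$. The remaining competitors are $S=A\cup Q$, with $Q\subset Q_1$ and $0<j=|Q|<w$. For these,
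$$\phi(S)\ge\frac{c-1+j(w-j)}{|A|+\min\{j,w-j\}}>\frac{c-1}{|A|},$$
because $\max\{j,w-j\}\ge w/2>c/|A|$.

The argument for $e\in\partial B$ is the mirror image. ∎

### 7.3 Proofs of Theorems 7.1 and 7.2

The last step is Le Cam's two-point method. It needs no information about what the algorithm does after the deletions.

**Lemma 7.5.** *Suppose an algorithm returns $\{A,\overline A\}$ on $G_0-e$ for all $e\in\partial A$, and returns $\{B,\overline B\}$ for all $e\in\partial B$. If $p\ge4/c$, then on one of these graphs its $p$-average sensitivity with respect to size is at least $\ell^2w/2$.*

*Proof.* Let $\pi_0$ be the law of $J\sim_pE(G_0)$. Let $\pi_A$ be the law of $J=F\cup\{e\}$, where $e$ is uniform in $\partial A$ and $F\sim_pE(G_0-e)$. Define $\pi_B$ in the same way. Then
$$\pi_A(J)=\pi_0(J)\cdot\frac{|J\cap\partial A|}{pc}.$$
Under $\pi_0$, the last fraction has mean $1$ and variance at most $1/(pc)\le1/4$. So $\pi_A$, and likewise $\pi_B$, is within total variation distance $1/4$ of $\pi_0$. Hence $\sum_J\min\{\pi_A(J),\pi_B(J)\}\ge1/2$.

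The two bipartitions are at distance $2|V\setminus(A\cup B)|\ge2\ell^2w$. For every $J$, the distances from them to the output on $G_0-J$ therefore sum to at least $2\ell^2w$. Thus the mean sensitivity over $e\in\partial A$ and the mean sensitivity over $e\in\partial B$ sum to at least $\ell^2w$. ∎

Write $\lceil z\rceil_2$ for the least power of two that is at least $z$.

*Proof of Theorem 7.1.* Let $K$ be a large absolute constant, and put $b=\lceil Ka_3\rceil_2$.

If $a_2N\ge a_3^2$, let $t=\min\{\kappa_0-1,\ a_3/a_2\}\ge1$. Use the wide variant with
$$\ell=\lceil t\rceil_2,\qquad w=\left\lceil\frac{512Ka_2N}{a_3t}\right\rceil_2,\qquad2^r=\left\lceil\frac{2^{10}a_3}{a_2t}\right\rceil_2 .$$
The condition $w\ge64d$ follows from $t^3\le a_2N/a_3^2$.

If $a_2N<a_3^2$, then $\kappa_0\le2$. Use the narrow variant with
$$w=\lceil2a_2N/a_3\rceil_2\le4a_3\le b/4,\qquad2^r=\lceil2^{10}N/a_3\rceil_2 .$$

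In both cases $n=\Theta(KN)$, with constants independent of $K$. Since $b\ge K\ln N$, the requirement $b\ge\ln n$ holds for large $K$. With $K$ fixed, we have
$$d=O(D),\quad c\ge4a_2N,\quad b\ell w/n=\Theta(a_2),\quad\ell^2w=\Theta(\min\{N,\kappa_0a_2N/a_3\}).$$
Lemmas 7.3–7.5 give the theorem. ∎

*Proof of Theorem 7.2.* Use the wide variant with $\ell=\lceil a_3^{-1/2}\rceil_2$, $w=64d$ and $2^r=\lceil2^{10}a_3^{3/2}/a_2\rceil_2$, and let $b\to\infty$. Then $n$ is proportional to $b$, so eventually $b\ge\ln n$ and $pc\ge4$.

All degrees of $G_0-e$ are $32d$ or $32d-1$, and hence $\nu_i=\Theta(\lambda_i/d)$. Lemmas 7.3 and 7.4 give
$$\nu_3=\Theta(\ell^{-2})=\Theta(a_3),\qquad\nu_2=\Theta(2^{-r}\ell^{-3})=\Theta(a_2),\qquad\tau\nu_3=\Theta(b).$$
By Lemma 7.5, for some $e$ the sensitivity with respect to volume is $\Omega(dh)=\Omega(2^{-r})\operatorname{vol}(G)$. ∎

**Remark 7.6.** The wide variant with $\ell=1$ shows that Theorem 6.1 is tight for $k=2$ and some constant $\alpha$. In the proof of Lemma 7.4, $Pf$ is within $0.3$ of $-1,0,1$ on $A_r,Q_1,B_r$ respectively. Each of these layers has at least $h$ vertices, and $\|Pf\|^2\le n$. Hence every bipartition has $\operatorname{err}_G=\Omega(h/n)$. The bipartition in Lemma 7.4 has $\operatorname{err}_G=O(h/n)$ by Lemma 3.2(c), so an $O(1)$-approximate routine may return it. For such a routine, Lemma 7.5 gives sensitivity $\Omega(h/n)\operatorname{vol}(G)=\Omega(\nu_2/\nu_3)\operatorname{vol}(G)$.

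## 8 Conclusions

We determined the worst-case average sensitivity of the sweep cut up to constants, in the parameter ranges of Theorems 7.1 and 7.2 with $p\le1/2$. It is $\min\{n,\kappa\lambda_2n/\lambda_3\}$ for the unnormalized Laplacian and $\nu_2\operatorname{vol}(G)/\nu_3^{3/2}$ for the normalized one. For $k$-means rounding we gave a bound linear in $\nu_k/\nu_{k+1}$. We have not determined the optimal dependence on $k$ and $\alpha$, or the sensitivity of the sweep when $p$ is far below $1/(\lambda_2n)$.

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 3.2

(a) Choose a basis $g_1,\dots,g_k$ of $X$ that is orthogonal for both weights. For either weight, $\delta(X,Y)=\sum_i\operatorname{dist}(g_i,Y)^2/\|g_i\|^2$. Passing from $\mu'$ to $\mu$ multiplies each numerator by at most $20$ and does not decrease any denominator.

(b) Put $\delta_i=\operatorname{dist}(\mathbf 1_{S_i},X_{\mathcal T})^2/\mu(S_i)$, so that $\delta:=\delta_\mu(X_{\mathcal S},X_{\mathcal T})=\sum_i\delta_i$. Let $q_{ij}=\mu(S_i\cap T_j)/\mu(T_j)$. Let $U_i$ be the union of the parts $T_j$ with $q_{ij}>1/2$, and let $r_i$ be their number. Then
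$$\mu(S_i\triangle U_i)=\sum_j\mu(T_j)\min\{q_{ij},1-q_{ij}\}\le2\sum_j\mu(T_j)q_{ij}(1-q_{ij})=2\delta_i\mu(S_i).$$
If $r_i=0$, this forces $\delta_i\ge1/2$, so at most $2\delta$ indices have $r_i=0$. The sets $U_i$ are disjoint, so $\sum_ir_i\le k$. Hence at most $2\delta$ indices have $r_i\ge2$.

Choose a permutation $\sigma$ with $T_{\sigma(i)}=U_i$ whenever $r_i=1$. Then $\mu(S_i\setminus T_{\sigma(i)})\le2\delta_i\mu(S_i)$ whenever $r_i\le1$. Therefore
$$d_\mu(\mathcal S,\mathcal T)\le2\sum_i\mu(S_i\setminus T_{\sigma(i)})\le2(2\delta+2\delta)\max_i\mu(S_i).$$

(c) The functions $\mathbf 1$ and $g=\mathbf 1_S-\mu(S)/\mu(V)$ form an orthogonal basis of $X_{\{S,\overline S\}}$, and $\mathbf 1\in W$. We have $\mathcal E(g)=|\partial S|$ and $\|g\|^2\ge\frac12\min\{\mu(S),\mu(\overline S)\}$. Apply (1). ∎

### A.2 Proof of Lemma 3.3

Assume $p>0$, and let $\zeta_e$ indicate that $Y_e$ is kept. Tropp's master bound [15, Theorem 3.6.1] states that for every $\beta>0$,
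$$\Pr\Big[\lambda_{\min}\Big(\sum_e\zeta_eY_e\Big)\le t\Big]\le e^{\beta t}\operatorname{tr}\exp\Big(\sum_e\log\mathbf E\,e^{-\beta\zeta_eY_e}\Big).$$
Let $\psi(a)=\ln(p+(1-p)e^{-\beta a})$. This function is convex, and $\psi(0)=0$. If $Y_e$ has nonzero eigenvalue $a\le R$, then
$$\log\mathbf E\,e^{-\beta\zeta_eY_e}=\frac{\psi(a)}aY_e\preceq\frac{\psi(R)}RY_e .$$
By monotonicity of the trace exponential, the probability is at most $N\exp(\beta t+\psi(R)/R)$. Take $t=1/20$ and $e^{-\beta R}=p^2$. Then $e^{\psi(R)}\le5p/4$, and the bound is at most $N(\frac54p^{0.9})^{1/R}\le Np^{1/(2R)}$, since $p\le1/2$. ∎

## B Missing Proof of Section 6

*Proof of Lemma 6.2.* The points $x_v$ are nonzero because $f_1$ is constant. They satisfy $\sum_v\mu_vx_vx_v^\top=I_k$ and $\mathcal E(x)=\eta\theta_{k+1}$. Define
$$m_v=\mu_v|x_v|^2,\qquad\pi_v(u)=\frac{\mu_u\langle x_u,x_v\rangle^2}{|x_v|^2},\qquad s_{uv}=\frac{|x_u-x_v|^2}{|x_u|^2+|x_v|^2}.$$
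Each $\pi_v$ is a probability distribution on $V$.

*Step 1: correlated points are close.* Consider the matrix
$$K_{uv}=\langle x_u,x_v\rangle(1-s_{uv})=2\langle x_u,x_v\rangle^2\int_0^\infty e^{-t|x_u|^2}e^{-t|x_v|^2}\,dt .$$
It is positive semidefinite by the Schur product theorem, so $K_{uv}=\langle y_u,y_v\rangle$ for some vectors $y_v$. We have $|y_v|=|x_v|$ and
$$|y_u-y_v|^2=|x_u-x_v|^2+2\langle x_u,x_v\rangle s_{uv}\le2|x_u-x_v|^2 .$$
Thus $\|y-Py\|^2\le2\eta$ by (1). On the other hand,
$$\|y\|^2=k=\sum_{u,v}\mu_u\mu_v\langle x_u,x_v\rangle^2,\qquad\|Py\|^2=\sum_{u,v}\mu_u\mu_v\langle x_u,x_v\rangle K_{uv}.$$
Subtracting gives
$$\sum_vm_v\sum_u\pi_v(u)s_{uv}\le2\eta.\tag{4}$$

*Step 2: choosing centers.* We use volume sampling [4]: pick a $k$-set $C\subseteq V$ with probability $\det(\sum_{u\in C}\mu_ux_ux_u^\top)$. By the Cauchy–Binet formula these probabilities sum to one, and for all $R\subseteq V$ and $v\in V$,
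$$\Pr[C\subseteq R]=\det\Big(\sum_{u\in R}\mu_ux_ux_u^\top\Big)\le\pi_v(R).$$
The inequality holds because all eigenvalues of this matrix lie in $[0,1]$. Its determinant is therefore at most its Rayleigh quotient at $x_v$.

Take $R=\{u:s_{uv}>t\}$ and integrate over $t\ge0$. This gives $\mathbf E\min_{u\in C}s_{uv}\le\sum_u\pi_v(u)s_{uv}$. By (4), some $C$ with linearly independent points satisfies $\sum_vm_v\min_{u\in C}s_{uv}\le2\eta$.

*Step 3: bounding the cost.* Put $g(v)=\min_{u\in C}|x_v-x_u|$. If $|x_u|\le2|x_v|$, then $|x_u-x_v|^2\le5|x_v|^2s_{uv}$. Otherwise $s_{uv}\ge1/5$. Hence
$$\sum_v\mu_v\min\{g(v),|x_v|\}^2\le10\eta.\tag{5}$$

Suppose $\eta\le1/20$. Let $Z=\{v:g(v)>|x_v|\}$ and $m(Z)=\sum_{v\in Z}m_v$. Then (5) reads $\|g\mathbf 1_{\overline Z}\|^2+m(Z)\le10\eta$. Also
$$\|P(g\mathbf 1_Z)\|=\Big|\sum_{v\in Z}\mu_vg(v)x_v\Big|\le\sqrt{m(Z)}\,\|g\|.$$
By Cauchy–Schwarz,
$$\|Pg\|^2\le\Big(\|g\mathbf 1_{\overline Z}\|+\sqrt{m(Z)}\,\|g\|\Big)^2\le10\eta\,(1+\|g\|^2).$$
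Since $g(v)$ is a $1$-Lipschitz function of $x_v$, (1) gives $\|g-Pg\|^2\le\eta$. Adding the two bounds yields $\|g\|^2\le11\eta+\|g\|^2/2$. Assigning each vertex to its nearest center thus gives a $k$-partition of cost at most $22\eta$.

Suppose $\eta>1/20$. Add the origin as a further center. By (5), the nearest-center partition has cost at most $10\eta$, and it has $k$ or $k+1$ nonempty parts. In the latter case, merge two parts. This removes one dimension from $X_{\mathcal S}$, so by Bessel's inequality it raises the cost $\sum_{i\le k}\operatorname{dist}(f_i,X_{\mathcal S})^2$ by at most $1<20\eta$. The total is at most $30\eta$. ∎
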